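# On the price of randomizing the step size in Metropolis–Hastings algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drawing the step size of a Metropolis–Hastings algorithm at random protects against poor tuning. We ask how much is lost compared with perfect tuning, even when the step size may be tuned separately at every state. For random walk Metropolis, preconditioned Crank–Nicolson and other algorithms whose proposals form a reversible semigroup, the loss is logarithmic for every target and in every dimension. Suppose that a reversible algorithm chooses its step size locally within a range of logarithmic length $R$. What it achieves in $n$ iterations, for averages of bounded functions or for mixing from a warm start, blind randomization achieves in $O(Rn\sqrt{\log(Rn)})$ iterations. This rate is optimal, and against a fixed step size we find the optimal constant in the underlying comparison. Randomization can destroy a spectral gap, but the randomized chain then still converges at rate $\exp(-cn^{2/3})$, and the exponent is optimal. For the Langevin algorithm, no such guarantee holds without assumptions on the target.

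## 1 Introduction

A Metropolis–Hastings algorithm samples from a distribution $\pi$ by accepting or rejecting moves drawn from a proposal kernel. Its efficiency depends on the step size of that kernel. A good value is rarely known in advance, and it may differ between regions of the state space.

There are two common remedies. The first is to tune the step size locally, using information about $\pi$ near the current state. The second is to draw it at each iteration from a fixed distribution, using no such information.

Grazzi, Livingstone and Riou-Durand (2026) analyze the second remedy. They show that a randomized kernel is robust to an oversized step, and that it inherits any weak Poincaré inequality holding on a set of step sizes of positive probability. They also compute its loss of efficiency in the classical scaling limits, finding factors between 1.3 and 1.9 for Langevin and Hamiltonian samplers.

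We ask how large this loss can be on an arbitrary target. Could a target reward one precise step size, or one precise rule for choosing it locally, so that a random choice almost always misses? A comparison of proposal densities leaves this possibility open. In dimension $d$, Gaussian proposals are nearly singular once their variances differ by a relative amount much larger than $d^{-1/2}$. An ordering in the style of Peskun (1973) and Tierney (1998) therefore loses a factor $\sqrt d$, and in function space it gives nothing.

### 1.1 Main contributions

Let $\overline P_h$ be a randomized random walk Metropolis (RWM) or preconditioned Crank–Nicolson (pCN) kernel. Let $K$ be any reversible kernel that uses the same proposals with step sizes of its own choosing. Theorem 1 shows that, for every target, every $f$ with values in $[0,1]$ and every $\varepsilon\in(0,1]$, the Dirichlet forms satisfy

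$$
\mathcal E(K,f)\le 9R\sqrt{\log(12R/\varepsilon)}\;\mathcal E(\overline P_h,f)+\varepsilon .
$$

If $K$ makes one proposal per iteration, with step size in $[s_-,s_+]$, then a log-uniform randomization gives $R=2+\log(s_+/s_-)$. No smoothness, convexity or tail condition is required, and the dimension does not appear. We deduce comparisons of finite-sample variances and mixing times.

We then determine the limits of this result. The factor $R\sqrt{\log}$ is attained by RWM on a bimodal target. The remainder $\varepsilon$ cannot be removed, since randomization can destroy the spectral gap of pCN in dimension one. For the Metropolis-adjusted Langevin algorithm (MALA) the inequality fails, for both the auxiliary-variable and the marginalized kernel.

### 1.2 Related literature

The closest result is Proposition 3 of Grazzi et al. (2026), which needs information about a set of step sizes of positive measure. Here one step size, or one local rule, is enough. Qin (2026) shows that randomization improves the worst-case spectral gap of MALA over smooth strongly log-concave targets, and points out that this is not a comparison on each target. Andrieu et al. (2024) bound the gaps of RWM and pCN under smoothness and isoperimetry. Rudolf and Sprungk (2018) compare Metropolis kernels in function space when their proposals are equivalent measures.

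Local tuning includes position-dependent step sizes (Livingstone, 2021), delayed rejection (Tierney and Mira, 1999) and doubling or halving searches (Liu et al., 2025). Our first step in bounding such kernels is a domination argument similar to that of Pozza and Zanella (2025) for multiple proposals. The main step is a dimension-free maximal inequality. It is in the spirit of Stein (1970), but holds in $L^1$, with a remainder.

We use one general inequality for semigroups, Lemma 1. For diffusions, its mechanism is the Benamou–Brenier formula for the entropic cost (Chen et al., 2016; Conforti and Tamanini, 2021, equation (1.4)). Sağlam (2018) proves discrete-time inequalities of the same type by an entropy argument, and conjectures a closely related one in continuous time. We claim no priority for the lemma, and prove it to keep the paper self-contained.

## 2 MCMC algorithms with randomized and locally tuned step size

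### 2.1 Metropolis–Hastings algorithms

Let $\nu$ be a $\sigma$-finite measure on a Polish space $\mathcal X$, and let $\pi(dx)=w(x)\nu(dx)$ be a probability measure. The proposals $Q_s(x,\cdot)$ are indexed by a step size $s>0$ and are jointly measurable in $(s,x)$. Both of our assumptions concern the proposals alone.

**Assumption 1.** Each $Q_s$ is $\nu$-reversible, $Q_sQ_t=Q_{s+t}$, and $Q_s\to I$ strongly on $L^2(\nu)$ as $s\downarrow0$.

**Assumption 2.** The map $s\mapsto Q_s\varphi(x)$ is continuous on $(0,\infty)$ for every $x$ and every bounded measurable $\varphi$.

These assumptions are in force everywhere except in Section 4.3. The first implies that $Q_s=e^{-sH}$ for a non-negative self-adjoint operator $H$.

**Example 1.** Both assumptions hold in the following cases.

- RWM on $\mathbb R^d$, where $\nu$ is Lebesgue measure and $Q_s(x,\cdot)=\mathcal N(x,s\Sigma)$.
- pCN on $\mathbb R^d$ (Cotter et al., 2013), where $\nu=\mathcal N(0,\Sigma)$ and $Q_s(x,\cdot)=\mathcal N(e^{-s}x,(1-e^{-2s})\Sigma)$.
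- Independent flips on $\{0,1\}^d$, each with probability $(1-e^{-2s})/2$.

Remark 1 below covers pCN on a Hilbert space.

The Metropolis–Hastings kernel $P_s$ draws $y\sim Q_s(x,\cdot)$ and accepts it with probability $\alpha(x,y)=\min(1,w(y)/w(x))$, taken to be $1$ if $w(x)=0$.

### 2.2 Randomized and locally tuned kernels

Given a probability density $\mu$ on $(0,\infty)$ and a scale $h>0$, the *randomized kernel* is

$$
\overline P_h=\int_0^\infty P_{hz}\,\mu(z)\,dz .
$$

Since $\alpha$ does not depend on the step size, the auxiliary-variable and marginalized constructions of Grazzi et al. (2026) both give this kernel.

We call a $\pi$-reversible Markov kernel $K$ *locally tuned* if there is a finite kernel $m$ from $\mathcal X$ to $(0,\infty)$ such that

$$
K(x,A\setminus\{x\})\le\int Q_s(x,A)\,m(x,ds)\qquad\text{for all }x,A. \tag{1}
$$

The kernel $m$ may depend on $\pi$ in any way, and the acceptance rule of $K$ is unrestricted.

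**Example 2.** For $K=P_s$, take $m(x,\cdot)=\delta_s$. If $K$ uses a step size $s(x)$, or draws one from a law depending on $x$, take $m(x,\cdot)$ to be $\delta_{s(x)}$ or that law.

**Example 3.** Suppose that $K$ either stays at $x$ or moves to one of finitely many candidates $Y_i$, with marginal laws $\int Q_s(x,\cdot)\,m_i(x,ds)$ and arbitrary dependence. Then (1) holds with $m=\sum_i m_i$. This covers multiple tries, delayed rejection with shrinking steps, and searches over a finite grid of step sizes with common noise.

### 2.3 Examples of randomizing distributions

To measure how well $\mu$ covers the step sizes used by $K$, set

$$
\omega(s)=\inf\{z\mu(z):|\log(hz/s)|\le1\},\qquad \mathrm{cost}(x)=\int\frac{m(x,ds)}{\omega(s)}\in[0,\infty].
$$

Three choices of $\mu$ are of particular interest.

1. If $\mu$ is $\mathrm{Exp}(1)$, then $1/\omega(s)\le 6h/s$ for $s\le h$.
2. If $\log(hz)$ is uniform on $[\log s_--1,\log s_++1]$, then $1/\omega(s)=2+\log(s_+/s_-)$ on $[s_-,s_+]$.
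3. If $z\mu(z)=\frac12(1+|\log z|)^{-2}$, then $1/\omega(s)=2(2+|\log(s/h)|)^2$ for all $s$. This choice requires no knowledge of the relevant range.

## 3 Dirichlet form analysis

We first study how the Dirichlet form of $P_s$ varies with $s$. We then compare $\overline P_h$ with a fixed step size, and finally with any locally tuned kernel.

### 3.1 Dirichlet forms, weak Poincaré inequalities and mixing

For a $\pi$-reversible kernel $P$, write

$$
\mathcal E(P,f)=\frac12\iint(f(y)-f(x))^2\pi(dx)P(x,dy),\qquad \mathrm{Gap}(P)=\inf_f\frac{\mathcal E(P,f)}{\mathrm{Var}_\pi(f)},
$$

and let $\mathrm{osc}(f)=\sup f-\inf f$. We measure convergence by

$$
\Delta_n(P)=\sup\{\mathrm{Var}_\pi(P^nf):0\le f\le1\}.
$$

For any initial law $\pi_0$, Cauchy–Schwarz gives $\|\pi_0P^n-\pi\|_{TV}^2\le\chi^2(\pi_0\|\pi)\Delta_n(P)$. For non-constant $0\le f\le1$, Jensen's inequality for the spectral measure gives

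$$
\Delta_n(P)\ge\mathrm{Var}_\pi(f)\left(1-\frac{\mathcal E(P,f)}{\mathrm{Var}_\pi(f)}\right)^{2n}. \tag{2}
$$

The operators $P_s$, and hence $\overline P_h$, are positive (Rudolf and Ullrich, 2013), because

$$
\langle f,P_sf\rangle_\pi\ge\int_0^\infty\langle f1_{w>t},Q_s(f1_{w>t})\rangle_\nu\,dt\ge0 .
$$

Consequently $\mathrm{Var}_\pi(\overline P_hf)\le\mathrm{Var}_\pi(f)-\mathcal E(\overline P_h,f)$. Iterating this bound turns a weak Poincaré inequality (see Andrieu et al., 2022) into a rate of convergence. For $T\ge1$ and $\beta\ge0$,

$$
\mathrm{Var}_\pi(f)\le T\,\mathcal E(\overline P_h,f)+\beta\ \text{ for all }0\le f\le1
\quad\Longrightarrow\quad \Delta_N(\overline P_h)\le\beta+e^{-N/T}. \tag{3}
$$

### 3.2 Comparison with a fixed step size

We start with the semigroup inequality discussed in Section 1.2.

**Lemma 1.** *Let $H$ be a non-negative self-adjoint operator on the $L^2$ space of a $\sigma$-finite measure on a Polish space. Suppose that each $e^{-sH}$ preserves non-negative functions. Let $a,b\ge0$ have norm at most one, and put $p(s)=\langle a,e^{-sH}b\rangle$. Then for all $s,z>0$,*

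$$
p(sz)\,p(s/z)\ge p(s)^{z+1/z}.
$$

*Proof.* By rescaling $H$, take $s=1$. Suppose first that $H$ is a symmetric matrix with non-positive off-diagonal entries. By continuity we may assume that $a$ and $b$ have positive entries. With operations on vectors taken entrywise, define

$$
a_t=e^{-tH}a,\qquad b_t=e^{-(1-t)H}b/p(1),\qquad \rho_t=a_tb_t .
$$

For $t\in[0,1]$, $\rho_t$ is a positive probability vector. Put

$$
v=\log(a_t/\sqrt{\rho_t}),\qquad u=\log(a_{zt}/\sqrt{\rho_t}),\qquad \Psi_z(t)=\sum_i\rho_{t,i}u_i .
$$

For $i\ne j$, write $u_{ij}=u_j-u_i$, $v_{ij}=v_j-v_i$ and $\sigma_{ij}=-H_{ij}\sqrt{\rho_{t,i}\rho_{t,j}}\ge0$. Differentiation gives

$$
\dot\rho_{t,i}=2\sum_{j\ne i}\sigma_{ij}\sinh v_{ij},\qquad
\sum_i\rho_{t,i}\dot u_i=-z\langle\sqrt{\rho_t},H\sqrt{\rho_t}\rangle+z\sum_{i\ne j}\sigma_{ij}(\cosh u_{ij}-1).
$$

Since $\sigma_{ij}$ is symmetric,

$$
-\dot\Psi_z=z\langle\sqrt{\rho_t},H\sqrt{\rho_t}\rangle+\sum_{i\ne j}\sigma_{ij}\big[u_{ij}\sinh v_{ij}-z(\cosh u_{ij}-1)\big].
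$$

For real numbers $u,v$, convexity of $r\mapsto\cosh\sqrt r$ gives $\cosh u\ge\cosh v+\frac{\sinh v}{2v}(u^2-v^2)$. Together with $2uv\le zu^2+v^2/z$, this yields

$$
u\sinh v-z(\cosh u-1)\le z\left(\tfrac12v\sinh v-\cosh v+1\right)+\frac{v\sinh v}{2z},
$$

with equality if $z=1$ and $u=v$. Neither $\rho_t$ nor the vector $v$ depends on $z$. Hence there are constants $c_1,c_2$ such that

$$
\Psi_z(0)-\Psi_z(1)\le c_1z+c_2/z\qquad\text{for all }z>0,
$$

with equality at $z=1$.

Let $D(\rho|q)=\sum_i\rho_i\log(\rho_i/q_i)$, which is at least $-\log\sum_iq_i$. Then $\Psi_z(0)=-\frac12D(\rho_0|a^2)$, and

$$
\Psi_z(1)=\tfrac12D(\rho_1|b^2)-D(\rho_1|a_zb)\le\tfrac12D(\rho_1|b^2)+\log p(z),
$$

again with equality at $z=1$. Setting $c_0=\frac12D(\rho_0|a^2)+\frac12D(\rho_1|b^2)\ge0$, we obtain

$$
-\log p(z)\le c_0+c_1z+c_2/z,\qquad -\log p(1)=c_0+c_1+c_2 .
$$

Adding the bounds at $z$ and $1/z$, and using $2\le z+1/z$, proves the matrix case.

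In general, let $H_n=n(I-e^{-H/n})$. Choose orthogonal projections $\Pi_k\to I$ strongly, each onto the span of finitely many indicators of disjoint sets of finite positive measure. In the basis of normalized indicators, $\Pi_kH_n\Pi_k$ has non-positive off-diagonal entries, and $\Pi_ka,\Pi_kb$ are non-negative with norm at most one. The matrix case therefore applies. Let $k\to\infty$, using that $H_n$ is bounded, and then let $n\to\infty$, using the spectral theorem. ∎

Fix a measurable $f$ with values in $[0,1]$. For $x\in\mathcal X$ and measurable $S\subset\mathcal X$, define

$$
\Gamma_s(x)=\frac12\int(f(y)-f(x))^2\alpha(x,y)Q_s(x,dy),\qquad \mathcal E_S(s)=\int_S\Gamma_s\,d\pi .
$$

In particular $\mathcal E_{\mathcal X}(s)=\mathcal E(P_s,f)$. The kernels $P_s$ do not form a semigroup. Nevertheless, $\mathcal E_S(s)$ is exactly the flow of a semigroup between two fixed sets in a larger space.

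**Lemma 2.** *For every $S$ and all $u,v\in\mathbb R$,*

$$
\sqrt{\mathcal E_S(e^{u+v})\,\mathcal E_S(e^{u-v})}\ge\mathcal E_S(e^u)^{\cosh v}, \tag{4}
$$

$$
\left|\mathcal E_S(e^u)-\tfrac12\mathcal E_S(e^{u+v})-\tfrac12\mathcal E_S(e^{u-v})\right|\le v^2/4. \tag{5}
$$

*Proof.* Equip $\mathcal X\times(0,\infty)\times(0,1)^2$ with the product of $\nu$ and Lebesgue measure, and let $Q_s=e^{-sH}$ act on the first coordinate. Define

$$
\begin{aligned}
A&=\{(x,t,r,r'):x\in S,\ t<w(x),\ r'\text{ lies strictly between }r\text{ and }f(x)\},\\
B&=\{(y,t,r,r'):t<w(y),\ r\text{ lies strictly between }r'\text{ and }f(y)\}.
\end{aligned}
$$

Both sets have measure at most $\int w\,d\nu=1$. Let $x\in S$. The conditions $(x,t,r,r')\in A$ and $(y,t,r,r')\in B$ together say that $t<\min(w(x),w(y))$ and that $f(y),r,r',f(x)$ is a strictly monotone sequence. Such triples $(t,r,r')$ have measure

$$
\tfrac12\min(w(x),w(y))\,(f(y)-f(x))^2 .
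$$

By Fubini's theorem, $\mathcal E_S(s)=\langle1_A,e^{-sH}1_B\rangle$, and Lemma 1 gives (4).

The second derivative of $u\mapsto\mathcal E_S(e^u)$ is $\langle1_A,\chi(e^uH)1_B\rangle$, where $\chi(r)=(r^2-r)e^{-r}$. Since $|\chi|\le1/2$ on $[0,\infty)$, Taylor's theorem gives (5). ∎

This already settles the comparison with a fixed step size.

**Proposition 1.** *For every target, every $h>0$ and every $0\le f\le1$,*

$$
\mathcal E(\overline P_h,f)\ge\int_{\mathbb R}\mathcal E(P_h,f)^{\cosh v}\sqrt{\mu(e^v)\mu(e^{-v})}\,dv .
$$

*In particular, if $\mu$ is continuous and positive at $1$, then as $\mathcal E(P_h,f)\downarrow0$,*

$$
\frac{\mathcal E(P_h,f)}{\mathcal E(\overline P_h,f)}\le\frac{1+o(1)}{\mu(1)}\sqrt{\frac{\log(1/\mathcal E(P_h,f))}{2\pi}}, \tag{6}
$$

*where the rate in the $o(1)$ term depends only on $\mu$.*

*Proof.* We have $\mathcal E(\overline P_h,f)=\int\mathcal E_{\mathcal X}(he^v)\,e^v\mu(e^v)\,dv$. Average the integrand at $v$ and $-v$, bound the arithmetic mean below by the geometric mean, and apply (4). Laplace's method then gives (6). ∎

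For $\mu=\mathrm{Exp}(1)$ the lower bound equals $2\mathrm K_0(1+\log(1/\mathcal E(P_h,f)))$, where $\mathrm K_0$ is the modified Bessel function. For example, the ratio in (6) is below $4.3$ when $\mathcal E(P_h,f)=10^{-6}$.

For RWM on a unimodal target, an elementary argument removes the logarithm.

**Proposition 2.** *For RWM, suppose that the sets $\{w>t\}$ are convex. If $\mu$ is $\mathrm{Exp}(1)$ or uniform on $[0,1]$, then $\mathcal E(P_h,f)\le16\,\mathcal E(\overline P_h,f)$ for all $f\in L^2(\pi)$.*

*Proof.* Split the move from $x$ to $y$ at $x+\theta(y-x)$, where $w$ is at least $\min(w(x),w(y))$. The inequality $(a+b)^2\le a^2/\theta+b^2/(1-\theta)$ and translation invariance of Lebesgue measure give

$$
\mathcal E(P_h,f)\le\theta^{-1}\mathcal E(P_{\theta^2h},f)+(1-\theta)^{-1}\mathcal E(P_{(1-\theta)^2h},f).
$$

Multiply by $\min\{\theta^2\mu(\theta^2),(1-\theta)^2\mu((1-\theta)^2)\}$ and integrate over $\theta\in(0,1)$. The right side becomes at most $\int_0^1\mathcal E(P_{hz},f)\mu(z)\,dz$. The weight has integral at least $e^{-1/4}/12>1/16$. ∎

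### 3.3 Comparison with locally tuned step sizes

A locally tuned kernel may select the best step size separately at each $x$. We therefore need to bound $\int\sup_s\Gamma_s\,d\pi$. We begin with a consequence of (4).

**Lemma 3.** *For every $S$, every $u\in\mathbb R$ and every $\ell\ge4$,*

$$
\mathcal E_S(e^u)\le\sqrt\ell\int_{u-1/2}^{u+1/2}\mathcal E_S(e^v)\,dv+e^{-\ell}.
$$

*Proof.* We may assume that $\mathcal E_S(e^u)\ge e^{-\ell}$. For $0\le v\le\ell^{-1/2}\le1/2$ we have $\ell(\cosh v-1)\le0.6$. Hence (4) gives

$$
\mathcal E_S(e^{u+v})+\mathcal E_S(e^{u-v})\ge2e^{-0.6}\mathcal E_S(e^u)\ge\mathcal E_S(e^u).
$$

Integrate over these values of $v$. ∎

Because the remainder is exponentially small, we can apply Lemma 3 on exponentially many pieces of $\mathcal X$ at once. This gives the maximal inequality.

**Proposition 3.** *Let $J$ be a closed interval of length $1/2$, and let $J^+$ be the concentric interval of length $3/2$. For $\ell\ge4$,*

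$$
\int\sup_{u\in J}\Gamma_{e^u}\,d\pi\le\sqrt\ell\int_{J^+}\mathcal E(P_{e^u},f)\,du+3e^{-\ell/2}.
$$

*Proof.* Let $J_n$ consist of $2^n+1$ equally spaced points of $J$, including its endpoints, and set $G_n=\max_{u\in J_n}\Gamma_{e^u}$. By Assumption 2, $G_n$ increases to $G=\sup_{u\in J}\Gamma_{e^u}$.

Partition $\mathcal X$ into sets $S_u$, $u\in J_n$, according to the first grid point that attains the maximum. Applying Lemma 3 to each set and summing gives

$$
\int G_n\,d\pi=\sum_{u\in J_n}\mathcal E_{S_u}(e^u)\le\sqrt\ell\int_{J^+}\mathcal E(P_{e^v},f)\,dv+(2^n+1)e^{-\ell}. \tag{7}
$$

It remains to control $G-G_n$. Each of the $2^k$ points $u\in J_{k+1}\setminus J_k$ has neighbours $u\pm\eta\in J_k$, where $\eta=2^{-k-2}$. Put

$$
D_u=\Gamma_{e^u}-\tfrac12\Gamma_{e^{u+\eta}}-\tfrac12\Gamma_{e^{u-\eta}} .
$$

Then $G_{k+1}-G_k\le\sum_u(D_u)_+$. Applying (5) with $S=\{D_u>0\}$ shows that $\int(D_u)_+\,d\pi\le\eta^2/4$. Therefore

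$$
\int(G-G_n)\,d\pi\le\sum_{k\ge n}2^{-k-6}=2^{-n-5}. \tag{8}
$$

Choose $n$ with $2^n\le e^{\ell/2}<2^{n+1}$, and add (7) and (8). ∎

We can now prove the main result.

**Theorem 1.** *Let $K$ be a locally tuned kernel for an arbitrary target $\pi$. Let $R\ge1$ and $\delta=\pi\{x:\mathrm{cost}(x)>R\}$. For every bounded measurable $f$ and every $\varepsilon\in(0,1]$,*

$$
\mathcal E(K,f)\le9R\sqrt{\log(12R/\varepsilon)}\;\mathcal E(\overline P_h,f)+(\varepsilon+\delta)\,\mathrm{osc}(f)^2 .
$$

*Proof.* By scaling, assume that $0\le f\le1$. Since $\pi(dx)K(x,dy)$ is symmetric,

$$
\mathcal E(K,f)\le\int\pi(dx)\int_{\{y:\,w(y)\ge w(x)\}}(f(y)-f(x))^2K(x,dy).
$$

The inner integral is at most $1$. On its domain $\alpha(x,y)=1$, so by (1) it is also at most $2\int\Gamma_s(x)\,m(x,ds)$. Thus

$$
\mathcal E(K,f)\le2R\int\sup_{s>0}\omega(s)\Gamma_s\,d\pi+\delta. \tag{9}
$$

Let $q$ be the density of $\log(hz)$ for $z\sim\mu$, so that $q(\log(hz))=z\mu(z)$. Cover $\mathbb R$ by the intervals $J=[j/2,(j+1)/2]$, $j\in\mathbb Z$, and let $q_J=\inf_{J^+}q$. If $\log s\in J$, then $\omega(s)\le q_J$. Moreover $\sum_Jq_J\le2$, and $\sum_Jq_J1_{J^+}\le3q$ almost everywhere. Proposition 3 therefore gives

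$$
\int\sup_{s>0}\omega(s)\Gamma_s\,d\pi\le\sum_Jq_J\int\sup_{u\in J}\Gamma_{e^u}\,d\pi\le3\sqrt\ell\,\mathcal E(\overline P_h,f)+6e^{-\ell/2}.
$$

Insert this in (9) with $\ell=2\log(12R/\varepsilon)\ge4$, and use $6\sqrt2\le9$. ∎

**Remark 1.** Assumption 2 was used only to make $s\mapsto\Gamma_s(x)$ continuous. For pCN on a separable Hilbert space, this continuity holds when $w$ and $f$ are continuous. Continuous $[0,1]$-valued functions are $L^2(\pi)$-dense among the measurable ones. Theorem 1 and its corollaries therefore hold there for every continuous $w$.

**Example 4.** On Neal's funnel the local scale is exponential in a Gaussian coordinate $x_1$, so the useful step sizes have unbounded range. Consider any rule with $|\log(s(x)/h)|\le C(1+|x_1|)$. Under the third randomization of Section 2.3, $\mathrm{cost}(x)=O(1+x_1^2)$. Theorem 1 then applies with $R=O(\log(1/\delta))$.

### 3.4 Consequences for variances and mixing times

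In this subsection we assume that $\mathrm{cost}(x)\le R$ for all $x$, where $R\ge1$. Let $V_n(P,g)$ be the variance of $n^{-1}\sum_{i=1}^ng(X_i)$ for a stationary chain with kernel $P$. The first corollary compares each test function with itself, and needs no convergence assumption on $K$.

**Corollary 1.** *For bounded $g$, $n\ge1$ and $N\ge9Rn\sqrt{\log(12Rn^3)}$,*

$$
V_N(\overline P_h,g)\le3\left(V_n(K,g)+\frac{\mathrm{Var}_\pi(g)}n+\frac{\mathrm{osc}(g)^2}{n^2}\right).
$$

*The middle term can be omitted if $K$ is positive.*

*Proof.* Centre $g$, and define

$$
v_n(\lambda)=n^{-2}\sum_{i,j=1}^n\lambda^{|i-j|},\qquad r_n(\lambda)=\frac1{1+n(1-\lambda)} .
$$

Then $V_n(P,g)=\langle g,v_n(P)g\rangle_\pi$.

On $[0,1]$ we have $r_n\le v_n\le3r_n$. The upper bound follows from $v_n\le\min\{1,2/(n(1-\lambda))\}$. For the lower bound, let $\lambda<1$ and $C=(\lambda^{|i-j|})_{i,j\le n}$. This is the covariance matrix of an autoregression, and

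$$
\mathbf 1^\top C^{-1}\mathbf 1=1+(n-1)\frac{1-\lambda}{1+\lambda}.
$$

Cauchy–Schwarz gives $v_n\ge1/(\mathbf 1^\top C^{-1}\mathbf 1)\ge r_n$. On $[-1,0)$ we have $v_n\ge0$ and $r_n\le1/n$.

We now use a variational comparison, as in Caracciolo et al. (1990). The function $f=r_N(\overline P_h)g$ is a convex combination of the functions $\overline P_h^kg$, so $\mathrm{osc}(f)\le\mathrm{osc}(g)$. Theorem 1 with $\varepsilon=n^{-3}$ gives

$$
\begin{aligned}
\langle g,r_n(K)g\rangle_\pi&\ge2\langle g,f\rangle_\pi-\|f\|_\pi^2-n\mathcal E(K,f)\\
&\ge2\langle g,f\rangle_\pi-\|f\|_\pi^2-N\mathcal E(\overline P_h,f)-n^{-2}\mathrm{osc}(g)^2\\
&=\langle g,r_N(\overline P_h)g\rangle_\pi-n^{-2}\mathrm{osc}(g)^2 .
\end{aligned}
$$

The result follows from the scalar bounds and the positivity of $\overline P_h$. ∎

**Corollary 2.**

*(i) If $\Delta_n(K)\le\eta$ for some $n\ge1$ and $\eta\in(0,1)$, then $\Delta_N(\overline P_h)\le3\eta$ for all*

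$$
N\ge18Rn\sqrt{\log(24Rn/\eta)}\,\log(1/\eta).
$$

*(ii) If $\mathrm{Gap}(K)>0$, then $\Delta_N(\overline P_h)\le2\exp(-cN^{2/3})$ for all $N\ge1$, where $c>0$ depends only on $R$ and $\mathrm{Gap}(K)$.*

*Proof.* For (i), the inequality $1-\lambda^{2n}\le2n(1-\lambda)$ gives $\mathrm{Var}_\pi(f)\le2n\mathcal E(K,f)+\eta$ for $0\le f\le1$. Apply Theorem 1 with $\varepsilon=\eta/(2n)$, and then (3) with $\beta=2\eta$.

For (ii), let $\gamma=\min(1,\mathrm{Gap}(K))$ and take $\varepsilon=\gamma e^{-N^{2/3}}$. Then (3) applies with $\beta=e^{-N^{2/3}}$ and $T=9R\gamma^{-1}(\log(12R/\gamma)+N^{2/3})^{1/2}$. ∎

## 4 Sharpness and counterexamples

We write $\phi_s$ for the $\mathcal N(0,s)$ density and $\Phi$ for the standard normal distribution function. For RWM we take $\Sigma=I$.

### 4.1 Bimodal targets

The first example shows that the loss of efficiency is unbounded, even against a fixed step size.

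**Proposition 4.** *Consider RWM for the uniform distribution on $[0,1]^d\cup[4,5]^d$. There are absolute constants $s_*,c>0$ and integers $n_d\to\infty$ such that the following holds for all large $d$. We have $\Delta_{n_d}(P_{s_*})\le1/24$, while for every $\mu$ and $h$,*

$$
\Delta_N(\overline P_h)\le1/8\quad\Longrightarrow\quad N\ge\frac{c\,n_d\sqrt{\log n_d}}{\sup_zz\mu(z)} .
$$

For log-uniform randomization, $\sup_zz\mu(z)=1/R$. Both the factor $R$ and the square root in Corollary 2(i) are therefore necessary.

*Proof.* Let $k(s)=\int_0^1\int_4^5\phi_s(y-x)\,dy\,dx$. The indicator $f$ of the first cube has variance $1/4$, and $\mathcal E(P_s,f)=k(s)^d/2$.

Let $\zeta=(y-x)^2/(2s)$, where $(x,y)$ has density proportional to the integrand defining $k(s)$. The first two derivatives of $u\mapsto\log k(e^u)$ are $\mathbb E\zeta-1/2$ and $\mathrm{Var}\,\zeta-\mathbb E\zeta$. At a critical point, $\mathbb E\zeta=1/2$ and $\max\zeta\le\frac{25}9\min\zeta\le\frac{25}{18}$. Hence $\mathrm{Var}\,\zeta\le\frac{25}{36}-\frac14<\frac12$, so every critical point is a non-degenerate maximum.

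The function $k(e^u)$ is integrable and vanishes at $\pm\infty$. Thus $k$ has a unique maximizer $s_*$, with $k_*=k(s_*)<1$, and Laplace's method gives

$$
\mathcal E(\overline P_h,f)\le\frac12\sup_zz\mu(z)\int k(e^u)^d\,du\le C\,\frac{k_*^d}{\sqrt d}\,\sup_zz\mu(z). \tag{10}
$$

To bound $\mathrm{Gap}(P_{s_*})$, write $g=g_0+g_1$, where $g_0$ is constant on each cube and $g_1$ has mean zero on each. Moves within the cubes contribute at least $\phi_{s_*}(1)^d\|g_1\|_\pi^2$ to $\mathcal E(P_{s_*},g)$. From any point, the probability of changing cube is at most $\phi_{s_*}(3)^d$. By $(a+b)^2\ge a^2/2-b^2$, moves between the cubes therefore contribute at least

$$
k_*^d\,\mathrm{Var}_\pi(g_0)-2\phi_{s_*}(3)^d\|g_1\|_\pi^2 .
$$

Since $k_*\le\phi_{s_*}(3)<\phi_{s_*}(1)$, we obtain $\mathrm{Gap}(P_{s_*})\ge k_*^d$ for large $d$.

Take $n_d=\lceil k_*^{-d}\rceil$, so that $\log n_d\asymp d$. Positivity gives $\Delta_{n_d}(P_{s_*})\le e^{-2}/4<1/24$. By (2), $\Delta_N(\overline P_h)\le1/8$ forces $N\ge1/(16\,\mathcal E(\overline P_h,f))$. Now apply (10). ∎

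A second family attains the constant in Proposition 1.

**Proposition 5.** *Let $\mu$ be continuous and positive at $1$. There is a sequence of RWM targets and indicators $f$ of sets of probability $1/2$ along which $\mathcal E(P_1,f)\to0$ and (6) is an asymptotic equality.*

*Proof.* For $\Lambda\ge4$, let $x_0$ be uniform on $[0,1/\Lambda]\cup[\sqrt\Lambda,\sqrt\Lambda+1/\Lambda]$. Independently, let $x_1,\dots,x_d$ be i.i.d. $\mathcal N(0,d/(4\Lambda))$. Let $f$ indicate that $x_0$ lies in the first interval.

As $d\to\infty$, the log acceptance ratio of the Gaussian coordinates converges to $\mathcal N(-2\Lambda s,4\Lambda s)$. Hence

$$
\mathcal E(P_s,f)\to E_\Lambda(s):=\Lambda\,\Phi(-\sqrt{\Lambda s})\int_0^{1/\Lambda}\!\!\int_0^{1/\Lambda}\phi_s(\sqrt\Lambda+y-x)\,dy\,dx .
$$

By bounded convergence, $\mathcal E(\overline P_1,f)\to\int E_\Lambda(s)\mu(s)\,ds$. As $\Lambda\to\infty$, uniformly for $s\in[1/2,2]$,

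$$
E_\Lambda(s)\sim(2\pi s)^{-1}\Lambda^{-3/2}e^{-\Lambda(s+1/s)/2}.
$$

Outside this interval, Gaussian tail bounds give $E_\Lambda(s)\le e^{-5(\Lambda-1)/4}$. Thus $\log(1/E_\Lambda(1))\sim\Lambda$, and Laplace's method gives

$$
\int E_\Lambda(s)\mu(s)\,ds\sim\mu(1)\sqrt{2\pi/\Lambda}\;E_\Lambda(1).
$$

Let $d$ grow sufficiently fast with $\Lambda$. ∎

### 4.2 Loss of a spectral gap

The next example shows that the remainder in Theorem 1 is needed, and that the exponent in Corollary 2(ii) is optimal.

**Proposition 6.** *Consider pCN on $\mathbb R$ with $\nu=\mathcal N(0,1)$. Let $I_k=[2^k-1,2^k+1]$, and let $\pi$ be $\nu$ conditioned on $I=\bigcup_{k\ge0}I_k$. Then $\mathrm{Gap}(P_{\log2})>0$, but $\mathrm{Gap}(\overline P_h)=0$ for every density $\mu$ and every $h$. If $\mu$ is bounded with bounded support, then also $\Delta_N(\overline P_h)\ge\exp(-CN^{2/3})$ for some $C$ and all large $N$.*

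*Proof.* From $x\in I$, a proposal is accepted exactly when it lies in $I$. At step size $\log2$ the proposal is $x/2+\zeta$, with $\zeta\sim\mathcal N(0,3/4)$. For $x\in I_k$ with $k\ge1$, it lies in $I_{k-1}$ with probability at least $p_0=\mathbb P(|\zeta|\le1/2)$. Hence $V(x)=1+x$ satisfies

$$
P_{\log2}V\le(1-p_0/2)V+3\qquad\text{on }I.
$$

Bounded subsets of $I$ are one-step small, since from them the proposal density is bounded below on $I_0$. Drift and minorization imply geometric ergodicity (Meyn and Tweedie, 2009, Theorem 15.0.1). A reversible geometrically ergodic chain has a spectral gap (Roberts and Rosenthal, 1997).

Under randomization the proposal is $Ux+\sqrt{1-U^2}\,\xi$, where $U=e^{-hz}$ and $\xi$ is standard normal. Let $\mathcal D=\{2^{-i}:i\ge0\}$. Uniformly over $x\in I_k$, the acceptance probability is at most

$$
a_k=\mathbb P\big(\mathrm{dist}(U,\mathcal D)\le2^{-k}(2+|\xi|)\big).
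$$

Since $\mathrm{dist}(U,\mathcal D)>0$ almost surely, $a_k\to0$. As $\mathcal E(\overline P_h,1_{I_k})\le a_k\pi(I_k)$, the gap is zero.

Under the additional condition, $U$ has a bounded density and is bounded away from zero, so $a_k=O(2^{-k})$. For large $k$, (2) gives

$$
\Delta_N(\overline P_h)\ge\tfrac12\pi(I_k)(1-2a_k)^{2N}\ge\exp\{-C'(4^k+N2^{-k})\}.
$$

Choose $k$ with $2^k\asymp N^{1/3}$. ∎

### 4.3 The Langevin algorithm

Now let $P_s$ be MALA, with proposal $\mathcal N(x+s(\log\pi)'(x),2s)$. These proposals do not satisfy Assumption 1. Let $M_h$ be the marginalized kernel, that is, the Metropolis–Hastings kernel whose proposal is the mixture over step sizes. One step size can be nearly as good as independent sampling while both randomized kernels are arbitrarily slow.

**Proposition 7.** *For every density $\mu$ and every $\delta>0$, there is a smooth, positive, even density $\pi$ on $\mathbb R$ such that*

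$$
\mathrm{Var}_\pi(f)\le\mathcal E(P_1,f)+\delta\qquad\text{for all }0\le f\le1,
$$

*while $\mathcal E(\overline P_h,1_{x>0})\le\delta$ and $\mathcal E(M_h,1_{x>0})\le\delta$ for all $h>0$.*

*Proof.* Let $a$ be large. Let $\gamma_\pm$ be the $\mathcal N(\pm a,2)$ densities, and put $\pi_0=(\gamma_++\gamma_-)/2$. We choose a smooth even function $\psi$ with $|\psi|\le1/a$ such that $\pi\propto\pi_0e^\psi$ satisfies

$$
x+(\log\pi)'(x)=-a\qquad\text{for }x\in G,
$$

where $G$ is $[a-\sqrt a,a+\sqrt a]$ with a set of Lebesgue measure at most $1/a$ removed.

To construct $\psi$, divide this interval into short cells. On each cell, integrate the required derivative $-a-x-(\log\pi_0)'(x)$ from the left endpoint. Multiply by a smooth cutoff supported in the cell and equal to one except very near its ends. Sufficiently short cells give $|\psi|\le1/a$. Extend $\psi$ evenly, and by zero elsewhere.

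As $a\to\infty$, we have $\|\pi-\pi_0\|_{TV}\to0$ and $\gamma_+(G)\to1$. For $x\in G$ and $y\in-G$, both $\pi(x)Q_1(x,y)$ and $\pi(y)Q_1(y,x)$ are at least $\frac12e^{-2/a}\gamma_+(x)\gamma_-(y)$. Let $X_\pm\sim\gamma_\pm$ be independent. Uniformly over $0\le f\le1$,

$$
\mathcal E(P_1,f)\ge\tfrac12\mathbb E(f(X_+)-f(X_-))^2-o(1)\ge\mathrm{Var}_{\pi_0}(f)-o(1)=\mathrm{Var}_\pi(f)-o(1).
$$

From $x\in G$, a proposal $Y$ with step size $s$ satisfies $Y+a=(1-s)(x+a)+\sqrt{2s}\,\xi$. If $Y\in-G$ and $|\xi|\le\sqrt a$, then $|1-s|\le a^{-1/2}(1+\sqrt{2s})$. This forces $|\log s|\le\eta_a$ for some $\eta_a\to0$. Since $\log z$ has a density,

$$
\sup_h\mathbb P(|\log(hz)|\le\eta_a)\to0 .
$$

For either randomized kernel, the stationary flow from $G$ to $-G$ is therefore $o(1)$, uniformly in $h$. All other flow from the positive to the negative half-line starts or ends outside $G\cup(-G)$, so it is also $o(1)$. ∎

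## 5 Discussion

For semigroup proposals, a target cannot reward a precisely chosen step size by more than a square-root logarithmic factor, up to a small remainder. Any convergence bound for a reversible, locally tuned algorithm therefore transfers to a randomized algorithm that covers the same scales. The tuned algorithm need not be implementable, so an ideal step size rule can serve purely as a device in a proof. Conversely, once the relevant scales are covered on a logarithmic axis, local tuning of a scalar step size can gain only logarithmic factors per proposal.

The result does not cover position-dependent covariance matrices or non-reversible algorithms. It also leaves a question about gradient-based methods. The counterexample in Proposition 7 has a rapidly oscillating gradient. We do not know whether MALA admits a dimension-free comparison when $\nabla\log\pi$ is $L$-Lipschitz and the step size is at most of order $1/L$.

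## References

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.

Caracciolo, S., Pelissetto, A. and Sokal, A. D. (1990). Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. *J. Stat. Phys.* 60.

Chen, Y., Georgiou, T. T. and Pavon, M. (2016). On the relation between optimal transport and Schrödinger bridges: a stochastic control viewpoint. *J. Optim. Theory Appl.* 169.

Conforti, G. and Tamanini, L. (2021). A formula for the time derivative of the entropic cost and applications. *J. Funct. Anal.* 280.

Cotter, S. L., Roberts, G. O., Stuart, A. M. and White, D. (2013). MCMC methods for functions: modifying old algorithms to make them faster. *Statist. Sci.* 28.

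Grazzi, S., Livingstone, S. and Riou-Durand, L. (2026). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

Liu, T., Surjanovic, N., Biron-Lattes, M., Bouchard-Côté, A. and Campbell, T. (2025). AutoStep: locally adaptive involutive MCMC. *ICML*.

Livingstone, S. (2021). Geometric ergodicity of the random walk Metropolis with position-dependent proposal covariance. *Mathematics* 9.

Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. *Biometrika* 60.

Pozza, F. and Zanella, G. (2025). On the fundamental limitations of multi-proposal Markov chain Monte Carlo algorithms. *Biometrika* 112.

Qin, Q. (2026). A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847.

Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* 2.

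Rudolf, D. and Sprungk, B. (2018). On a generalization of the preconditioned Crank–Nicolson Metropolis algorithm. *Found. Comput. Math.* 18.

Rudolf, D. and Ullrich, M. (2013). Positivity of hit-and-run and related algorithms. *Electron. Commun. Probab.* 18.

Sağlam, M. (2018). Near log-convexity of measured heat in (discrete) time and consequences. *FOCS*. arXiv:1808.06717.

Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.

Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* 8.

Tierney, L. and Mira, A. (1999). Some adaptive Monte Carlo methods for Bayesian inference. *Stat. Med.* 18.
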